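\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\goes}{\rightsquigarrow}

\title{Fission and fusion of clusters in FitzHugh--Nagumo networks:\\ A controllability based approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stimulating a few neurons can split a synchronized cluster, or merge it again. We determine how far this is possible in a diffusively coupled FitzHugh--Nagumo network, assuming that input amplitudes are unrestricted and that every neuron is downstream of a stimulated one. Consider the coarsest partition that satisfies cluster-input-equivalence and respects the electrodes and the recovery parameters. Differences within its clusters are bounded independently of the input. Across its clusters, either the voltages or the recovery variables can be brought arbitrarily close to any prescribed values in arbitrarily short time. If the bias currents are constant on these clusters and the inputs can cancel them up to a sufficiently small error, then the states that can be steered exactly to the origin are precisely those of the cluster synchronization manifold. Control of the full state is harder: it is possible if and only if a certain forcing process covers the graph. On a random graph with $N$ nodes and edge probability $1/2$, with high probability one stimulated neuron gives approximate control of all voltages, whereas control of the full state requires $(1+o(1))\log_2N$ individually stimulated neurons.
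\end{abstract}

\section{Introduction}

Networks of neurons and other oscillators often divide into clusters, whose members move identically. Which divisions can persist is largely a property of the wiring. The relevant condition, cluster-input-equivalence \cite{Belykh}, asks that the members of a cluster receive equal total weight from each other cluster. An external stimulus can break this balance, and so offers a way to change the pattern of synchrony without changing the network.

Aminzare, Dey, Davison and Leonard \cite{ADDL} gave a contraction condition under which such clusters synchronize, and applied it to FitzHugh--Nagumo (FN) neurons. In one of their simulations, altering two neurons splits their cluster, and a second cluster splits as a result. They proposed designing time-varying inputs for the fission and subsequent fusion of clusters. We ask what the limits of any such design are. How far into the network can a stimulus dictate the splitting? Can the pieces be reunited exactly, in finite time? Can every state be reached?

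For linear consensus networks, equitable partitions bound the controllable subspace from above \cite{Rahmani,Zhang}. The bound need not be attained, even on a path \cite{Parlangeli}. Zero forcing gives a sufficient condition for controllability \cite{Monshizadeh}. For nonlinear networks, symmetry is a known obstruction \cite{Aguilar}, and inputs have been used to select the symmetric pattern to which a contracting network converges \cite{Russo}. Whalen, Brennan, Sauer and Schiff \cite{Whalen} computed local controllability indices for three-neuron FN motifs with sigmoidal coupling.

The closest rigorous work known to us is that of Cuneo and Eckmann \cite{Cuneo} on particles joined by polynomial springs. They give recursive sufficient conditions, in terms of the graph and the forces, for the bracket condition and for controllability. Our bracket computation (Lemma~\ref{lem:rank}) and the sufficiency part of Theorem~\ref{thm:full} follow the same kind of recursion. We also use the saturation method of Jurdjevic and Kupka \cite{JK}; see \cite{GHM} for a modern account. In an FN network the nonlinearity is at the nodes, which creates a difficulty. Driving a group of neurons to a large voltage, in order to act on its neighbors, erases the voltage differences within the group.

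This paper makes two contributions, both for inputs of unrestricted amplitude and networks in which every neuron is downstream of an electrode. First, we overcome the difficulty by storing currents in the recovery variables, which are not erased. It follows that cluster-input-equivalence is the only obstruction to approximate control of the voltages, or of the recovery variables. Under a condition on the bias currents, it is also the only obstruction to exact steering to the origin. Second, we show that the difficulty is a real obstruction to control of the full state, and we give a necessary and sufficient graph condition for such control. The results are global and need neither generic weights nor strong coupling.

Section~\ref{sec:review} collects the control theory we need and introduces the model. Section~\ref{sec:main} contains the main result, and Section~\ref{sec:full} treats control of the full state. In Section~\ref{sec:app} we return to the networks of \cite{ADDL} and give examples.

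\section{Nonlinear Controllability: Review}\label{sec:review}

Consider a system with real analytic vector fields on $\R^n$,
\begin{equation}\label{eq:affine}
\dot x=f(x)+\sum_{p=1}^m u_p(t)\,g_p(x).
\end{equation}
Each input is bounded and measurable, but no bound is imposed in advance. Let $\mathfrak g$ be the Lie algebra generated by $f,g_1,\dots,g_m$, with bracket $\ad_gh=[g,h]=Dh\,g-Dg\,h$. The \emph{rank condition} says that $\mathfrak g$ spans $\R^n$ at every point.

\begin{proposition}[\cite{Krener}; see also \cite{Sontag}, Section 4.3]\label{prop:krener}
Assume the rank condition. For every initial state and every $T>0$, there are $n$ constant inputs with $|u_p|\le1$, and positive durations $t_1,\dots,t_n$ of sum less than $T$, with the following property. The state reached by applying these inputs in turn has invertible derivative with respect to $(t_1,\dots,t_n)$.
\end{proposition}

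By time reversal, the set of states that can be steered to a given state within time $T$ then has nonempty interior.

\begin{proposition}[\cite{Brunovsky}; \cite{Sussmann}, Theorem 7.3]\label{prop:odd}
Assume the rank condition, that $f(-x)=-f(x)$, and that the $g_p$ are constant. For every $T>0$, all states in some neighborhood of $0$ can be steered to $0$ within time $T$, with $|u_p|\le1$.
\end{proposition}

Indeed, a bracket containing an even number of the $g_p$ is an odd vector field and so vanishes at $0$. Hence the theorem of \cite{Sussmann} applies to the time-reversed system.

We study $N$ FN neurons with voltages $y_i$ and recovery variables $z_i$:
\begin{equation}\label{eq:FN}
\begin{aligned}
\dot y_i&=y_i-\tfrac13y_i^3-z_i+J_i+\sum_j\gamma_{ij}(y_j-y_i)+\sum_{p:\,i\in U_p}u_p(t),\\
\dot z_i&=\epsilon_i(y_i-b_iz_i).
\end{aligned}
\end{equation}
Here $\epsilon_i,b_i>0$, and $J_i$ is a constant \emph{bias}, equal to $I^i-a^i$ in the notation of \cite{ADDL}. The weight of the edge from $j$ to $i$ is $\gamma_{ij}\ge0$, with $\gamma_{ii}=0$. The graph may be directed. Electrode $p$ delivers the same current $u_p(t)$ to every neuron of a set $U_p$.

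\begin{notation}
Powers of vectors are taken entrywise. Let $\mathcal L$ be the graph Laplacian, $A=I-\mathcal L$, $E=\diag(\epsilon_i)$ and $B=\diag(\epsilon_ib_i)$. For a set $S$ of nodes, $\one_S$ is its indicator vector and $\Pi_S=\diag(\one_S)$. The vector $w_S$ records the weight that $S$ sends to each outside node:
\[
(w_S)_i=\sum_{j\in S}\gamma_{ij}\quad(i\notin S),\qquad (w_S)_i=0\quad(i\in S).
\]
Then (\ref{eq:FN}) has the form (\ref{eq:affine}), with $x=(y,z)$, $g_p=(\one_{U_p},0)$ and
\[
f(y,z)=\left(Ay-\tfrac13y^3-z+J,\ Ey-Bz\right).
\]
\end{notation}

Solutions exist for all positive times, as one sees by differentiating $|y|^2+\langle z,E^{-1}z\rangle$.

\begin{definition}[Approximate steering]
We write $x\xrightarrow{t}x'$ if, for every $\delta>0$, some input steers $x$ to within $\delta$ of $x'$ in time at most $t+\delta$. For $t=0$ we write $x\goes x'$.
\end{definition}

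We will use two properties without further comment. First, $x\xrightarrow{t}x'\xrightarrow{t'}x''$ implies $x\xrightarrow{t+t'}x''$, by continuous dependence on initial states. Second, if $x\xrightarrow{t_k}x_k$ with $t_k\to t$ and $x_k\to x'$, then $x\xrightarrow{t}x'$.

\begin{definition}[Admissible partition]
A partition of the nodes into clusters is \emph{admissible} if
\begin{enumerate}
\item each $U_p$ is a union of clusters, and $\epsilon_i$ and $b_i$ are constant on each cluster;
\item \emph{cluster-input-equivalence} holds: for any distinct clusters $C$ and $C'$, the sum $\eta_{CC'}=\sum_{j\in C'}\gamma_{ij}$ is the same for all $i\in C$.
\end{enumerate}
\end{definition}

The second condition says that $\mathcal L$ preserves the space of vectors that are constant on clusters. Intersecting these spaces shows that there is a coarsest admissible partition $\mathcal P$. It can be computed by splitting clusters until both conditions hold. We put
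\[
V=\{v\in\R^N:\ v\text{ is constant on each cluster of }\mathcal P\},\qquad \mathscr S=V\times V .
\]

The bias plays no part in the definition of $\mathcal P$. If $J\in V$, then the cluster synchronization manifold $\mathscr S$ is invariant, forward and backward in time, under every input. The dynamics on $\mathscr S$ are those of the \emph{quotient network}, which has the form (\ref{eq:FN}) with weights $\eta_{CC'}$.

\section{Main Result: Fission and Fusion}\label{sec:main}

\begin{assumption}\label{ass}
Every node lies in some $U_p$ or can be reached from one along a directed path. Equivalently, the only set $S$ that contains every $U_p$ and has $w_S=0$ is the set of all nodes.
\end{assumption}

For a connected undirected graph, this only requires that some neuron be stimulated.

\begin{theorem}\label{thm:main}
Consider Equation~(\ref{eq:FN}) under Assumption~\ref{ass}.
\begin{enumerate}
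\item[(a)] For every state $(y,z)$ and every $v\in V$, we have $(y,z)\goes(0,z+v)$. Also, from every state, the voltage vector can be brought arbitrarily close to $v$ in arbitrarily short time.
\item[(b)] For every initial state, the distance from $x(t)$ to $\mathscr S$ is bounded uniformly over all $t\ge0$ and all inputs.
\item[(c)] For every $T>0$ there is $\delta>0$ with the following property. Suppose that $J\in V$ and that $J$ is within $\delta$ of the span of $\one_{U_1},\dots,\one_{U_m}$. Then every state in $\mathscr S$ can be steered exactly to the origin within time $T$, and no other state can be steered to the origin in any time.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a) and (b), two neurons can be driven arbitrarily far apart if and only if they lie in different clusters of $\mathcal P$. All voltages can be prescribed approximately if and only if $\mathcal P$ consists of single nodes, and the same is true of the recovery variables. Parts (a) and (b) hold for every bias.
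\end{remark}

The proof rests on four lemmas. The first describes $V$ by closure properties.

\begin{lemma}\label{lem:comb}
Let $Z\subset\R^N$ be a subspace such that $v\in Z$ implies $v^3\in Z$.
\begin{enumerate}
\item[(i)] If $v\in Z$ is nonnegative and $c>0$, then $\one_{\{i:v_i=c\}}\in Z$. The family of sets $S$ with $\one_S\in Z$ is closed under intersections, differences and unions.
\item[(ii)] Suppose also that Assumption~\ref{ass} holds, that every $\one_{U_p}$ lies in $Z$, and that $\one_S\in Z$ implies $E\one_S,B\one_S,w_S\in Z$. Then $V\subset Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $v\ne0$, repeated cubes of $v/\max_iv_i$ converge to the indicator of the top level set of $v$. Subtract the corresponding multiple of this indicator from $v$ and repeat. For the second statement, take $v=\one_S+2\one_{S'}$.

(ii) Let $S_0$ be the largest member of the family. By (i), the support of $w_{S_0}$ is also a member, so it is empty. By Assumption~\ref{ass}, $S_0$ contains every node. The minimal nonempty members therefore partition the nodes. By (i), every nonnegative vector in $Z$ is constant on each of them. The hypotheses now say that this partition is admissible, so it refines $\mathcal P$.
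\end{proof}

Call a set $S$ \emph{clampable} if $(y,z)\goes(\Pi_{S^c}y+c\one_S,z)$ for every state and every $c\in\R$. The empty set is clampable. The \emph{flow clamped at $c$} is obtained from (\ref{eq:FN}), with $u=0$, by replacing the equations for $y_i$, $i\in S$, with $y_i\equiv c$.

Suppose that $S$ is clampable. A short free evolution followed by clamping is a consistent one-step scheme for the clamped flow. Hence $x\xrightarrow{t}x'$ whenever the clamped flow carries $x$ to $x'$ in time $t$. Let $\mathcal X_S=\{(y,z):\Pi_Sy=0\}$, and define the subspaces
\[
T_S=\{g\in\mathcal X_S:\ x\goes x+\theta g\text{ for all }x\in\mathcal X_S,\ \theta\in\R\},\qquad Z_S=\{v:(v,0)\in T_S\}.
\]

\begin{lemma}\label{lem:clamp}
Let $S$ be clampable.
\begin{enumerate}
\item[(i)] $T_S$ contains $(\one_{U_p\setminus S},0)$ for each $p$, and it contains $(w_S,E\one_S)$.
\item[(ii)] If $(v,v')\in T_S$, then $v^3\in Z_S$. If also $v\ge0$, then $Z_S$ contains the indicator of each positive level set of $v$.
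\item[(iii)] If $\one_{S'}\in Z_S$, then $S\cup S'$ is clampable.
\end{enumerate}
Consequently, under Assumption~\ref{ass},
\begin{equation}\label{eq:reset}
(y,z)\goes(0,z)\quad\text{for every state }(y,z).
\end{equation}
\end{lemma}

\begin{proof}
(i) For the first vector, apply $u_p=s\theta$ for time $1/s$, clamp at $0$, and let $s\to\infty$. For the second, take $c$ of the same sign as $\theta$. Clamp at $c$, follow the clamped flow for time $\theta/c$, and clamp at $0$. The unclamped variables have velocity $c\,(w_S,E\one_S)+O(1)$. Let $|c|\to\infty$.

(ii) Let $\theta>0$. Translate by $\pm s(v,v')$, follow the flow clamped at $0$ for time $3\theta/s^3$, and translate back. During the flow the velocity is $\mp\frac13s^3(v^3,0)+O(s^2)$. The net displacement therefore tends to $\mp\theta(v^3,0)$ as $s\to\infty$. In particular $Z_S$ is closed under cubes, and Lemma~\ref{lem:comb}(i) applies to $v^3$.

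(iii) Clamp $S$ at $0$, translate by $(s\one_{S'},0)$, and follow the clamped flow for time $\tau/s^2$. In the time variable $\sigma=s^2t\in[0,\tau]$, the vector $y/s$ converges uniformly as $s\to\infty$ to $Y(\sigma)\one_{S'}$, where
\[
Y'=-\tfrac13Y^3,\qquad Y(\sigma)=(1+2\sigma/3)^{-1/2}.
\]
Since $y=O(s)$, the vector $z$ and the voltages outside $S'$ change by $O(1/s)$. For $i,j\in S'$, the difference $d=y_i-y_j$ satisfies
\[
\dot d=-s^2\bigl(Y^2+o(1)\bigr)d+O(s).
\]
Its final value therefore tends to $d(0)\exp(-\int_0^\tau Y^2)=d(0)Y(\tau)^3$. Translate along $(\one_{S'},0)$ so that one node of $S'$ has voltage $c$. Let $s\to\infty$ and then $\tau\to\infty$. Finally clamp $S$ at $c$.

For (\ref{eq:reset}), take a maximal clampable set $S$. By (i)--(iii), it contains every $U_p$ and has $w_S=0$. So it contains every node.
\end{proof}

The next lemma is the central observation. Once the recovery variables can be moved in some direction, that direction serves as a new electrode. Define the subspace
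\begin{equation}\label{eq:Z}
Z=\{v\in\R^N:\ (0,z)\goes(0,z+\theta v)\text{ for all }z\in\R^N,\ \theta\in\R\}.
\end{equation}

\begin{lemma}\label{lem:store}
Under Assumption~\ref{ass}, $BZ\subset Z$. Moreover, let $v\in Z$, and let $(y,\zeta)$ solve
\begin{equation}\label{eq:stored}
\dot y=Ay-\tfrac13y^3-\zeta+J+e^{-Bt}v,\qquad \dot\zeta=Ey-B\zeta,\qquad (y,\zeta)(0)=(0,z).
\end{equation}
Then $(0,z)\xrightarrow{t}(0,\zeta(t))$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Let $v\in Z$ and $\theta>0$. Move to $(0,z\pm sv)$ and evolve with $u=0$ for time $\theta/s$. As $s\to\infty$, the voltages stay bounded and the recovery vector becomes $z\pm sv\mp\theta Bv+o(1)$. Apply (\ref{eq:reset}) and remove $\pm sv$. This shows that $Bv\in Z$.

The pair $(y(t),\zeta(t)-e^{-Bt}v)$ solves (\ref{eq:FN}) with $u=0$ and initial state $(0,z-v)$. Move to that state, evolve for time $t$, apply (\ref{eq:reset}), and add $e^{-Bt}v\in Z$.
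\end{proof}

\begin{lemma}\label{lem:rank}
If Assumption~\ref{ass} holds and $V=\R^N$, then $\mathfrak g$ contains every constant vector field. In particular, the rank condition holds.
\end{lemma}

\begin{proof}
Let $Z'=\{v:(v,0)\in\mathfrak g\}$. For a constant field $g=(v,v')$ we have $\ad_g^3f=(-2v^3,0)$. So $Z'$ is closed under cubes, and Lemma~\ref{lem:comb}(i) gives
\begin{equation}\label{eq:split}
(v,v')\in\mathfrak g,\ v\ge0\quad\Longrightarrow\quad v\in Z'\ \text{ and }\ (0,v')\in\mathfrak g.
\end{equation}
Suppose that $g=(\one_S,0)\in\mathfrak g$. Then $\mathfrak g$ contains
\[
h=[g,f]=(A\one_S-\Pi_Sy^2,\ E\one_S),\qquad r=-\tfrac12[g,h]=(\Pi_Sy,0).
\]
The operator $\ad_r$ multiplies $(\Pi_Sy^2,0)$ by $1$, $(\Pi_SA\one_S,0)$ by $-1$, and $(w_S,E\one_S)$ by $0$. Hence $h-\ad_r^2h=(w_S,E\one_S)$. By (\ref{eq:split}), $w_S\in Z'$ and $(0,E\one_S)\in\mathfrak g$.

Since $[f,(0,v)]=(v,Bv)$, two more uses of (\ref{eq:split}) give $E\one_S\in Z'$ and $BE\one_S\in Z'$. By Lemma~\ref{lem:comb}(i), we may apply the latter conclusion to each subset of $S$ on which $\epsilon_i$ takes a given value. This yields $B\one_S\in Z'$. Lemma~\ref{lem:comb}(ii) now gives $Z'=\R^N$. Taking $S=\{i\}$ above shows that $(0,\one_{\{i\}})\in\mathfrak g$ for every $i$.
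\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $Z$ be the space (\ref{eq:Z}). In Steps 1--3 we verify the hypotheses of Lemma~\ref{lem:comb} for $Z$. For $v\in\R^N$, let $Y_v$ solve
\[
Y_v'=v-\tfrac13Y_v^3,\qquad Y_v(0)=0.
\]
Then $Y_{-v}=-Y_v$ and $Y_v(\sigma)=v\sigma-\frac1{12}v^3\sigma^4+O(\sigma^7)$.

\medskip\noindent\textbf{Step 1.} We show that $Ev$ and $Ev^3$ lie in $Z$ whenever the following holds for every $\tau>0$ and both signs, uniformly for $z$ in bounded sets:
\begin{equation}\label{eq:small}
(0,z)\xrightarrow{\tau/s^2}\Bigl(0,\ z\pm\frac1s\,E\int_0^\tau Y_v(\sigma)\,d\sigma+o(1/s)\Bigr)\qquad(s\to\infty).
\end{equation}
Repeat this move $\lfloor\theta s\rfloor$ times. The recovery vector stays in a bounded set between moves, and the total time is $O(1/s)$. The total displacement tends to $\pm\theta E\int_0^\tau Y_v$. So $E\int_0^\tau Y_v\in Z$ for every $\tau>0$. The Taylor coefficients at $\tau=0$ then lie in $Z$, which proves the claim.

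\medskip\noindent\textbf{Step 2.} We show that $EZ=Z$, that $Z$ is closed under cubes, and that $\one_{U_p}\in Z$.

Let $v\in Z$, and use (\ref{eq:stored}) with $\pm s^3v$ in place of $v$. In the variables $Y=y/s$ and $\sigma=s^2t$,
\[
Y'=\pm v-\tfrac13Y^3+O(s^{-2}),\qquad \zeta'=s^{-1}EY+O(s^{-2}).
\]
So Lemma~\ref{lem:store} gives (\ref{eq:small}). The actual input $u_p=\pm s^3$, followed by (\ref{eq:reset}), gives (\ref{eq:small}) for $v=\one_{U_p}$ in the same way. By Step 1, $Z$ contains $E\one_{U_p}$, and it contains $Ev$ and $Ev^3$ for all $v\in Z$. Since $E$ is invertible, $EZ=Z$, and the other claims follow.

\medskip\noindent\textbf{Step 3.} We show that $\one_S\in Z$ implies $w_S\in Z$.

Use (\ref{eq:stored}) with $v=\frac13s^9\one_S$, for $0\le t\le\tau/s^2$. The added current is $\frac13\mu(t)^3$, where
\[
\mu(t)=s^3e^{-Bt/3}\one_S.
\]
Let $s$ be large. While $|\zeta|\le s^2$, the cubic term prevents $\max_i|y_i|$ from reaching $2s^3$. While $\max_i|y_i|\le2s^3$, we have $\zeta=O(s)$. So both bounds hold on the whole interval.

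For $i\in S$, the error $d_i=y_i-\mu_i$ satisfies
\[
\dot d_i=-\tfrac13\left(y_i^2+y_i\mu_i+\mu_i^2\right)d_i+O(s^3).
\]
The damping coefficient is at least $\mu_i^2/4\ge s^6/5$. Therefore
\begin{equation}\label{eq:track}
|d_i(t)|\le s^3e^{-s^6t/5}+O(s^{-3}),\qquad \int_0^{\tau/s^2}|d_i|\,dt=O(s^{-3}).
\end{equation}
For $i\notin S$, put $Y_i=y_i/s$ and $\sigma=s^2t$. Then
\[
Y_i'=-\tfrac13Y_i^3+\sum_{j\in S}\gamma_{ij}\,s^{-3}y_j+s^{-2}\sum_{j\notin S}A_{ij}Y_j+O(s^{-2}).
\]
By (\ref{eq:track}), $s^{-3}y_j\to1$ in $L^1([0,\tau],d\sigma)$ for $j\in S$. Gronwall's inequality gives $\Pi_{S^c}y/s\to Y_{w_S}$ uniformly. At $t=\tau/s^2$, variation of constants and (\ref{eq:track}) now yield
\[
\zeta(t)=z+\int_0^te^{-B(t-t')}E\mu(t')\,dt'+\frac1s\,E\int_0^\tau Y_{w_S}\,d\sigma+o(1/s).
\]
All estimates are uniform for bounded $z$. The first integral is large, but it lies in $Z$, because $Z$ is invariant under $B$ and $E$. So it can be removed in arbitrarily short time. The same calculation applies with $-\mu$ in place of $\mu$. Thus (\ref{eq:small}) holds for $v=w_S$, and Steps 1 and 2 give $w_S\in Z$.

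\medskip\noindent\textbf{Step 4.} We prove (a). By Steps 2 and 3 and Lemmas~\ref{lem:store} and~\ref{lem:comb}, $V\subset Z$. Together with (\ref{eq:reset}), this gives $(y,z)\goes(0,z+v)$. For the voltages, move to $(0,z-sv)$ and evolve with $u=0$ for time $1/s$. Then $\dot y=sv+O(1)$, so the final voltage vector tends to $v$.

\medskip\noindent\textbf{Step 5.} We prove (b). Let $\tilde y$ and $\tilde z$ be the orthogonal projections of $y$ and $z$ onto $V^\perp$. This projection commutes with $E$ and $B$, and annihilates $AV$ and every $\one_{U_p}$. Hence $H=\frac12(|\tilde y|^2+\langle\tilde z,E^{-1}\tilde z\rangle)$ satisfies
\[
\dot H=\langle\tilde y,A\tilde y+J\rangle-\tfrac13\langle\tilde y,y^3\rangle-\sum_ib_i\tilde z_i^2 .
\]
The vector $\bar y=y-\tilde y$ and its cube lie in $V$, so
\[
\langle\tilde y,y^3\rangle=\langle\tilde y,y^3-\bar y^3\rangle=\sum_i\tilde y_i^2\left(y_i^2+y_i\bar y_i+\bar y_i^2\right)\ge\tfrac14\sum_i\tilde y_i^4 .
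\]
Thus $\dot H\le C-cH$, with positive constants that do not depend on the input.

\medskip\noindent\textbf{Step 6.} We prove (c). Since $\mathscr S$ is invariant in backward time, no state outside it can reach the origin. On $\mathscr S$ we pass to the quotient network, which again satisfies Assumption~\ref{ass}. An admissible partition of the quotient lifts to an admissible partition of the original network, so it must consist of single nodes. We may therefore assume that $V=\R^N$. After adding constants to the inputs, we may also assume that $J$ itself is small.

First let $J=0$, so that $f$ is odd. By Lemma~\ref{lem:rank} and Proposition~\ref{prop:odd}, every state in some neighborhood $\Omega$ of $0$ can be steered to $0$ within time $T/4$. Apply Proposition~\ref{prop:krener} at $0$, with total duration less than $T/4$ and so small that the end point lies in $\Omega$. Append a fixed input that steers this end point to $0$ within time $T/4$.

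Now vary the durations $\mathbf t=(t_1,\dots,t_{2N})$, the initial state $x_0$, and the bias $J$. The final state $\Psi(\mathbf t,x_0,J)$ is continuously differentiable. At the original values it equals $0$, and $\partial\Psi/\partial\mathbf t$ is invertible. By the implicit function theorem, for all sufficiently small $J$ and $x_0$, the state $x_0$ can be steered exactly to $0$ within time $T/2$. By (a), every state can be brought to such an $x_0$ within time $T/2$. \qed

\section{Control of the Full State}\label{sec:full}

Theorem~\ref{thm:main}(a) prescribes the voltages at the cost of large recovery variables, or the recovery variables at the cost of resetting the voltages. Prescribing both requires more of the graph.

\begin{definition}[Locating order]
Let $R$ be a set of nodes. The \emph{profile} of a node $k\notin R$ is the list of the numbers $(\one_{U_p})_k$, $1\le p\le m$, and $\gamma_{kl}$, $l\in R$. We say that $R$ \emph{locates} $k$ if the profile of $k$ is nonzero and differs from that of every other node outside $R$. A \emph{locating order} is an ordering of all the nodes in which each is located by the set of its predecessors.
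\end{definition}

If $R$ locates $k$, so does every larger set that omits $k$. A greedy search therefore finds a locating order whenever one exists.

\begin{theorem}\label{thm:full}
For Equation~(\ref{eq:FN}) under Assumption~\ref{ass}, with any bias, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a locating order.
\item[(ii)] For every $T>0$, every state can be steered exactly to every other state within time $T$.
\item[(iii)] For some initial state, the set of states reachable in finite time is dense in $\R^{2N}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The zero forcing rule of \cite{Monshizadeh} is the special case in which $k$ is the only node outside $R$ that receives an edge from some given $l\in R$. Note also that (i) does not involve $\epsilon_i$, $b_i$ or $J_i$. Differences between neurons can enlarge $V$, but they have no effect on whether the full state is controllable.
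\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm:full}.} Clearly (ii) implies (iii).

\medskip\noindent\textbf{Step 1.} We show that (i) implies (ii). We prove by induction along the order that
\begin{equation}\label{eq:ind}
\one_{\{k\}}\in Z_\emptyset,\qquad w_{\{k\}}\in Z_\emptyset,\qquad (0,\one_{\{k\}})\in T_\emptyset .
\end{equation}
Let $R$ be the set of predecessors of $k$. Consider the sets $U_p$, the singletons in $R$, and the positive level sets of the vectors $w_{\{l\}}$, $l\in R$. By the induction hypothesis and Lemmas~\ref{lem:comb} and~\ref{lem:clamp}, their indicators lie in $Z_\emptyset$. Because $R$ locates $k$, at least one of these sets contains $k$, and no other node belongs to exactly the same ones. Taking intersections and differences gives $\one_{\{k\}}\in Z_\emptyset$.

It follows that $\{k\}$ is clampable. Also $T_{\{k\}}\subset T_\emptyset$, since $y_k$ can be set to zero and later restored. Lemma~\ref{lem:clamp}(i) gives $(w_{\{k\}},\epsilon_k\one_{\{k\}})\in T_\emptyset$, and Lemma~\ref{lem:clamp}(ii) gives $w_{\{k\}}\in Z_\emptyset$. Subtracting completes (\ref{eq:ind}).

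Thus $x\goes x'$ for all states $x$ and $x'$. By Theorem~\ref{thm:main}(b), $V=\R^N$, so the rank condition holds by Lemma~\ref{lem:rank}. By Proposition~\ref{prop:krener}, some nonempty open set of states can be steered exactly to $x'$ within time $T/2$. From $x$ we can enter that set within time $T/2$.

\medskip\noindent\textbf{Step 2.} We show that (iii) fails if (i) fails. The greedy search stops at a set $R$ that omits $n\ge1$ nodes and locates none of them. For each $k\notin R$ with nonzero profile, choose another node $k'\notin R$ with the same profile. If the profile of $k$ is zero, use the convention $y_{k'}=0$. Put
\[
d_k=y_k-y_{k'},\qquad \rho=\max_{k\notin R}|y_k|.
\]
The inputs and the voltages in $R$ cancel from the equation for $d_k$. Hence, while $\rho\ge1$ and $|z_k|\le2$ for all $k\notin R$,
\begin{equation}\label{eq:gap}
\dot d_k=-q_kd_k+r_k,\qquad |r_k|\le C\rho,\qquad |\dot z_k|\le C\rho,
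\end{equation}
where $q_k=\frac13(y_k^2+y_ky_{k'}+y_{k'}^2)\ge y_k^2/4$ and $C$ depends only on the network.

Consider the open set
\[
\Omega_M=\{(y,z):\ |d_k|>M\text{ and }|z_k|<1\text{ for all }k\notin R\}.
\]
It is nonempty, since the $y_k$ can be distinct nonzero multiples of $2M$. Suppose that a solution on $[0,t_1]$ ends in $\Omega_M$. Let $[t_0,t_1]\subset[0,t_1]$ be the largest interval on which $|d_k|\ge M/2$ and $|z_k|\le2$ for all $k\notin R$. On this interval $\rho\ge M/4$, and the geometric mean $G=\prod_{k\notin R}|d_k|^{1/n}$ is at most $2\rho$. If $M$ exceeds a constant depending only on the network, (\ref{eq:gap}) gives
\[
-n\,\frac{\dot G}{G}=\sum_{k\notin R}\Bigl(q_k-\frac{r_k}{d_k}\Bigr)\ge\frac{\rho^2}{4}-\frac{2nC\rho}{M}\ge\frac{\rho^2}{8}.
\]
Therefore
\[
\frac{d}{dt}\frac1G\ge\frac{\rho^2}{8nG}\ge\frac{\rho}{16n},\qquad\text{so}\qquad \int_{t_0}^{t_1}\rho\,dt\le\frac{16n}{G(t_1)}\le\frac{16n}{M}.
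\]
By (\ref{eq:gap}), $\frac{d}{dt}|d_k|\le C\rho$ and $|\dot z_k|\le C\rho$. For large $M$ it follows that
\[
|d_k(t_0)|\ge M-\frac{16nC}{M}>\frac M2,\qquad |z_k(t_0)|\le1+\frac{16nC}{M}<2 .
\]
Maximality of the interval forces $t_0=0$, so $|d_k(0)|>M/2$. For any given initial state, this is false once $M$ is large. No input then steers that state into $\Omega_M$, in any time. \qed

\section{Application to networks of heterogeneous FitzHugh--Nagumo oscillators}\label{sec:app}

We return to the setting of \cite{ADDL}. The neurons form clusters $\mathscr C_1,\dots,\mathscr C_K$ that satisfy cluster-input-equivalence, and $\epsilon_i$, $b_i$ and $J_i$ are constant on each cluster. Let $\mathscr S_K$ be the corresponding cluster synchronization manifold.

\begin{proposition}\label{prop:app}
Suppose that each $\mathscr C_r$ is one of the sets $U_p$. The remaining electrodes are arbitrary. Let $x,x'\in\mathscr S_K$, $v\in V$, and $T,\delta>0$. Then some input of duration at most $T$, starting from $x$, first brings the voltage vector within $\delta$ of $v$ and then brings the state exactly to $x'$. Moreover, a state can be steered into $\mathscr S_K$ in finite time if and only if it lies in $\mathscr S$.
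\end{proposition}

\begin{proof}
Assumption~\ref{ass} holds, $J$ lies in the span of the $\one_{U_p}$, and $\mathscr S_K\subset\mathscr S$. Theorem~\ref{thm:main}(a) gives the fission, during which the state remains in $\mathscr S$. Theorem~\ref{thm:main}(c) steers any state of $\mathscr S$ to the origin.

From there, use only the inputs to $\mathscr C_1,\dots,\mathscr C_K$. In the quotient network on $\mathscr S_K$ each node has its own electrode, so every ordering is locating. Theorem~\ref{thm:full} steers the origin to $x'$. States outside $\mathscr S$ cannot enter $\mathscr S_K$, by backward invariance of $\mathscr S$.
\end{proof}

\begin{remark}
The convergence to $\mathscr S_K$ proved in \cite{ADDL} is asymptotic and assumes sufficiently strong coupling. With the inputs of Proposition~\ref{prop:app}, fusion is exact at every positive coupling strength. Once the inputs are switched off, the state stays in $\mathscr S_K$.
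\end{remark}

\subsection{Examples}

In both examples the neurons are identical and the graph is undirected, with equal weights.

\begin{example}[Trees]
Stimulate only the root of a tree. Then $V=\R^N$ if and only if the rooted tree has no nontrivial automorphism.

Indeed, the orbits of the automorphism group form an admissible partition. Conversely, induction on depth shows that each cluster of an admissible partition lies at a single depth. Nodes in one cluster then have their parents in one cluster. By induction from the leaves, they also have isomorphic subtrees. Tracing back from two such nodes gives two siblings whose subtrees can be exchanged.

On the other hand, the locating process stops at the first node with two children. So the full state is controllable only for a path stimulated at an end.

For instance, take the path on six nodes, stimulated at its second node. Its Laplacian has the eigenvector $(1,0,-1,-1,0,1)$, which vanishes at the electrode. For $J=0$ the linearization at the origin is therefore uncontrollable. Nevertheless $V=\R^6$, so the six voltages can be brought arbitrarily close to any values. If the common bias is small enough, every state can also be synchronized exactly in finite time. Yet from each initial state, an open set of states is never reached.
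\end{example}

\begin{example}[Random graphs]
Let each edge on $N$ nodes be present independently with probability $1/2$. The graph is connected, and the following two statements hold, with probability tending to $1$.

\emph{A single electrode on node $1$ gives $V=\R^N$.} We adapt the argument of Babai, Erd\H os and Selkow \cite{BES}. Condition on the sets $S$ and $S'$ of neighbors and non-neighbors of node $1$, each of size $(\frac12+o(1))N$. Both are unions of clusters of $\mathcal P$. For $i\in S$, let $D_i$ count the neighbors of $i$ in $S'$. These are independent binomial variables, and nodes in one cluster have the same count.

Let $k$ be the largest integer with $|S|\Pr(D_i\ge k)\ge\log^2N$. Then $0\le k-|S'|/2=O(\sqrt{N\log N})$. Comparing consecutive binomial probabilities gives
\[
\Pr(D_i=k)=O\bigl(\sqrt{\log N/N}\bigr)\Pr(D_i\ge k).
\]
Hence $(1+o(1))\log^2N$ nodes have $D_i\ge k$, and the expected number of ties among them is $O(N^{-1/2}\log^5N)$. So these nodes are singleton clusters. The edges inside $S$ are independent of the $D_i$. By a union bound over pairs, the other nodes of $S$ have distinct neighborhoods among these singletons, so they are singletons too. Another union bound shows that the nodes of $S'$ have distinct neighborhoods in $S$.

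\emph{The least number of single-neuron electrodes that control the full state is $(1+o(1))\log_2N$.} First stimulate $\lceil\log_2N\rceil$ fixed nodes. The neighborhoods of the other nodes within this set are independent and uniform. Each is nonempty and unique with probability at least $(1-1/N)^N\ge1/4$. By the bounded differences inequality, at least $N/5$ nodes are located. The edges between unstimulated nodes have not been examined, and a union bound shows that these located nodes locate all the rest.

Conversely, fix $\alpha>0$. Consider the event that some set of $m\le(1-\alpha)\log_2N$ stimulated nodes locates a further node. Its probability is at most
\[
\sum_{m\le(1-\alpha)\log_2N}N^{m+1}\exp\bigl(-(N-m-1)2^{-m}\bigr),
\]
which tends to $0$. Theorem~\ref{thm:full} now gives the claim.
\end{example}

\section{Conclusion}

For FN networks with unrestricted inputs, in which every neuron is downstream of an electrode, two graph procedures describe what stimulation can achieve. Refinement by cluster-input-equivalence decides which voltages and recovery variables can be set independently, to arbitrary accuracy. Under the bias condition of Theorem~\ref{thm:main}(c), it also decides which states can be brought exactly to the origin. The locating process decides whether the full state is controllable.

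Two questions remain open. We do not know whether exact fusion is always possible when the electrodes leave a large bias uncancelled. Also, our constructions use very large currents, and we have not determined what can be achieved under a prescribed amplitude bound.

\end{document}
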